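# SHORT PROOFS OF CONVERGENCE RATES FOR EXCHANGEABLE SEQUENCES ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exchangeable sequence in $\{0,\ldots,d\}$, with empirical measure $\mu_n$, predictive measure $a_n$ and limit measure $\mu$. Berti, Pratelli and Rigo obtained two estimates in the bounded Lipschitz metric. The laws of $\mu_n$ and $\mu$ are at distance of exact order $1/n$ if $\mu\{0\}>0$ a.s. and the ratios $\mu\{j\}/\mu\{0,\ldots,j\}$, $1\le j\le d$, are independent with densities of bounded variation. The laws of $\mu_n$ and $a_n$ are at distance $O(n^{-(1+\delta)/2})$ if the prior has a $\delta$-Hölder density on the simplex. We give short elementary proofs of both estimates, with smaller constants in the upper bounds. The proof of the first also covers some dependent ratios, including those arising from any Lipschitz prior density.

*Key words and phrases.* Bounded Lipschitz metric – de Finetti's theorem – Empirical measure – Predictive measure – Uniform prior.

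## 1. Introduction

Throughout, $X=(X_n:n\ge1)$ is an exchangeable sequence with values in $S=\{0,1,\ldots,d\}$, where $d\ge 1$. Its *empirical* and *predictive* measures are

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\qquad\text{and}\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n).$$

Both converge a.s. to a random probability measure $\mu$, whose law is called the *prior*. We write $\mathcal L(Z)$ for the law of $Z$ and $\rho$ for the bounded Lipschitz metric.

Although $\mu_n-\mu$ typically has size $n^{-1/2}$, the laws of $\mu_n$ and $\mu$ can be much closer. For $d=1$, Goldstein and Reinert [5] obtained the Wasserstein rate $1/n$ for beta priors by Stein's method. Mijoule, Peccati and Swan [9] extended it to a large class of smooth densities by Gaussian approximation, and Dolera and Favaro [4] treated the Kolmogorov distance by Edgeworth expansions. Janson [6] dealt with Dirichlet priors, for any $d$, starting from the exact distributions.

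This note concerns the two main results of Berti, Pratelli and Rigo [3].

**(i)** If $\mu\{0\}>0$ a.s. and the ratios $\mu\{j\}/\mu\{0,\ldots,j\}$, $1\le j\le d$, are independent with densities of bounded variation, then

$$\frac an\le\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]\le\frac b{n+1}.$$

**(ii)** If $(\mu\{1\},\ldots,\mu\{d\})$ has a density on the simplex which is Hölder continuous with exponent $\delta\in(0,1]$, then

$$\rho\big[\mathcal L(\mu_n),\mathcal L(a_n)\big]\le c\,n^{-(1+\delta)/2}.$$

Here $a,b,c$ are explicit positive constants; see [3, Theorems 1, 2 and 6].

We prove (i) and (ii) from de Finetti's theorem, with the same $a$ and smaller upper bounds. There are three simplifications. For $d=1$, a sign argument reduces (i) to the test function $x\mapsto x$, so that only a mean has to be computed. For general $d$, one telescoping sum replaces the multinomial calculations, which are written out in [3] for $d=2$ only. Finally, (ii) follows by subtracting a constant from the prior density in Bayes' formula. The ideas taken from earlier work are identified after the proofs.

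## 2. Notation and basic assumptions

Fix $n\ge1$. For $j\in S$, put $K_j=n\,\mu_n\{j\}$ and $V_j=\mu\{j\}$, and let

$$K=(K_1,\ldots,K_d),\quad \overline X_n=K/n,\quad V=(V_1,\ldots,V_d),\quad W_n=(a_n\{1\},\ldots,a_n\{d\}).$$

The last three vectors lie in the simplex $I\subset\mathbb R^d$ whose vertices are $e_0=0$ and the canonical basis vectors $e_1,\ldots,e_d$. This simplex has volume $1/d!$, and its diameter in the Euclidean norm $\|\cdot\|$ is at most $\sqrt2$. Let $L$ be the class of 1-Lipschitz functions $\phi:I\to[-1,1]$. As in [3],

$$\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]=\sup_{\phi\in L}\big|E\phi(\overline X_n)-E\phi(V)\big|,$$

and $\rho[\mathcal L(\mu_n),\mathcal L(a_n)]$ is given by the same formula with $W_n$ in place of $V$.

De Finetti's theorem says that, given $V$, the $X_i$ are independent with $P(X_i=j\mid V)=V_j$. Thus the counts are conditionally multinomial, and Bayes' formula gives

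$$W_n=E(V\mid X_1,\ldots,X_n)=E(V\mid K).$$

We write $Q$ for the model in which $V$ is uniform on $I$ and the conditional laws given $V$ are unchanged, and $E_Q$ for the corresponding expectation.

All densities are with respect to Lebesgue measure. If $f$ belongs to $BV[0,1]$, the space of functions of bounded variation, its signed Stieltjes measure $\nu_f$ satisfies

$$f(x)=f(1)-\int_{[0,1]} 1_{\{x\le t\}}\,\nu_f(dt)\quad\text{for almost all }x.\tag{1}$$

The constants below are expressed through

$$J(f)=\int_{[0,1]}t(1-t)\,|\nu_f|(dt)\qquad\text{and}\qquad a=\max_{1\le j\le d}E\{V_j(1-V_j)\}.$$

Note that $a>0$ whenever $V$ has a density.

## 3. $\mu_n$ versus $\mu$

For the lower bound we keep the argument of [9] and [3]. For $1\le j\le d$, the function $\phi_j(x)=x_j^2-x_j$ belongs to $L$, and the binomial mean and variance give

$$E\phi_j(\overline X_n)-E\phi_j(V)=\frac{E\{V_j(1-V_j)\}}n.\tag{2}$$

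So $\rho[\mathcal L(\mu_n),\mathcal L(\mu)]\ge a/n$ for every prior, and only upper bounds remain to be proved. The binary case comes first.

**Theorem 1.** *Let $d=1$ and let $V$ have a density $f\in BV[0,1]$. For every $n\ge 1$ and every 1-Lipschitz $\phi:[0,1]\to\mathbb R$,*

$$\big|E\phi(\overline X_n)-E\phi(V)\big|\le\frac{1+J(f)}{2(n+1)}.$$

*Consequently,*

$$\frac an\le\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]\le\frac{1+J(f)}{2(n+1)}.$$

*Proof.* Take $U$ uniform on $[0,1]$ and independent of $(X,V)$, and set $Y=(K+U)/(n+1)$. Then

$$E|Y-\overline X_n|=\frac{E|U-\overline X_n|}{n+1}\le\frac1{2(n+1)}.\tag{3}$$

Under $Q$, the count $K$ is uniform on $\{0,\ldots,n\}$, since $\int_0^1\binom nk x^k(1-x)^{n-k}dx=1/(n+1)$. Therefore *$Y$ and $V$ have the same law under $Q$*. In particular, the constant in (1) contributes nothing to

$$E\{\phi(Y)-\phi(V)\}=E_Q\big\{(\phi(Y)-\phi(V))f(V)\big\}=-\int_{[0,1]} D_t(\phi)\,\nu_f(dt),\tag{4}$$

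where $D_t(\phi)=E_Q\{(\phi(Y)-\phi(V))1_{\{V\le t\}}\}$. The equality of laws, applied to the function $x\mapsto(\phi(x)-\phi(t))1_{\{x\le t\}}$, also gives

$$D_t(\phi)=E_Q\big\{(\phi(Y)-\phi(t))\,(1_{\{V\le t\}}-1_{\{Y\le t\}})\big\}.$$

The first factor has modulus at most $|Y-t|$. The second is nonnegative when $Y>t$ and nonpositive when $Y\le t$. Hence the identity function is the worst case:

$$|D_t(\phi)|\le D_t(\mathrm{id})=\int_0^t\Big(\frac{nx+1/2}{n+1}-x\Big)dx=\frac{t(1-t)}{2(n+1)}.$$

Insert this in (4) and add (3). $\square$

The numerator in [3, Theorem 1] is $2+J(f)$ instead of $1+J(f)$. The bound above is attained for $n=1$, $f=1$ and $\phi(x)=|x-1/2|$.

The uniformity of $K$ under $Q$ goes back to Bayes [1]. The function $x\mapsto E(\phi(Y)\mid V=x)$ is the Kantorovich polynomial of $\phi$; see [8]. It occurs in [3] as the derivative of a Bernstein polynomial, and (3) and (4) have analytic counterparts there. The difference lies in the estimate of $D_t$. In [3], one approximates $\phi$ by $C^1$ functions, passes to a primitive, differentiates its Bernstein polynomial and applies Taylor's formula. The sign argument, familiar from the Neyman–Pearson lemma and the bathtub principle [7, Theorem 1.14], removes these four steps.

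Now let $d$ be arbitrary. When $V_0>0$ a.s., write

$$R_j=\frac{V_j}{V_0+\cdots+V_j},\qquad 1\le j\le d.$$

**Theorem 2.** *Assume that $V_0>0$ a.s. and that $R_1,\ldots,R_d$ are independent, with densities $f_1,\ldots,f_d\in BV[0,1]$. For every $n\ge1$,*

$$\frac an\le\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]\le\frac b{n+1},\qquad\text{where}\quad b=\frac1{\sqrt2}\sum_{j=1}^d\big(1+J(f_j)\big).$$

*Proof.* For $0\le j\le d$, keep the observed frequencies of the states above $j$, and share the remaining mass among $0,\ldots,j$ in proportion to $V_0,\ldots,V_j$. That is, set

$$N_j=\sum_{i\le j}K_i,\qquad p_j=\frac{\sum_{i\le j}V_ie_i}{\sum_{i\le j}V_i},\qquad Z_j=\frac{N_j}n\,p_j+\sum_{i>j}\frac{K_i}n\,e_i.$$

Then $Z_0=\overline X_n$ and $Z_d=V$. Fix $\phi\in L$ and $j\ge1$, and consider the segment

$$\ell(x)=\frac{N_j}n\big\{(1-x)\,p_{j-1}+x\,e_j\big\}+\sum_{i>j}\frac{K_i}n\,e_i\in I,\qquad 0\le x\le1.$$

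If $N_j=0$, then $Z_{j-1}=Z_j$. Otherwise, since $p_j=(1-R_j)p_{j-1}+R_je_j$,

$$Z_{j-1}=\ell(K_j/N_j)\qquad\text{and}\qquad Z_j=\ell(R_j).$$

Let $\mathcal H$ be the $\sigma$-field generated by $(R_i:i\ne j)$ and $(K_i:i>j)$. It determines $N_j$, $p_{j-1}$ and $\ell$. Given $V$, the multinomial counts can be drawn in the order $K_d,\ldots,K_1$, each $K_i$ being binomial with parameters $N_i$ and $R_i$. The draws preceding $K_j$ do not involve $R_j$. So, given $\mathcal H$, the variable $R_j$ still has density $f_j$, and given $\mathcal H$ and $R_j$, the count $K_j$ is binomial with parameters $N_j$ and $R_j$.

This is the setting of Theorem 1, with sample size $N_j$. As $\phi\circ\ell$ has Lipschitz constant at most $\sqrt2\,N_j/n$, and $N_j\le n$,

$$\big|E\{\phi(Z_{j-1})-\phi(Z_j)\mid\mathcal H\}\big|\le\frac{\sqrt2\,N_j}{n}\cdot\frac{1+J(f_j)}{2(N_j+1)}\le\frac{1+J(f_j)}{\sqrt2\,(n+1)}.\tag{5}$$

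Take expectations and sum over $j$. $\square$

The constant in [3, Theorem 2] is $1+\sqrt2(d-1)+\sum_jJ(f_j)/\sqrt2$, which exceeds $b$ for every $d$. Splitting off one state at a time is the idea used in [3] for $d=2$, and in [6, Section 4] for Dirichlet priors. Arranged as a replacement argument in the manner of Lindeberg, it needs neither induction nor formulas for mixed moments. It also shows that independence can be dropped.

**Theorem 3.** *Assume that $V_0>0$ a.s. and that, for each $j$, the conditional law of $R_j$ given $(R_i:i\neq j)$ a.s. has a density $f_j\in BV[0,1]$, with $EJ(f_j)<\infty$. Then the conclusion of Theorem 2 holds with $EJ(f_j)$ in place of $J(f_j)$.*

*Proof.* As noted above, the conditional law of $(K_i:i>j)$ given $V$ does not involve $R_j$. Hence $f_j$ is also the conditional density of $R_j$ given $\mathcal H$, and (5) holds unchanged. Take expectations and sum over $j$.

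To see that $J(f_j)$ is measurable, put $w(t)=t(1-t)$. By (1), $J(f_j)$ is the supremum of $\int_0^1(wh)'f_j\,dx=E\{(wh)'(R_j)\mid R_i,\ i\ne j\}$ over the countably many polynomials $h$ with rational coefficients and $|h|\le1$ on $[0,1]$. $\square$

**Example 4.** Let $V$ have a Lipschitz density $f$ on $I$. Then $V_0>0$ a.s. and $V=v(R_1,\ldots,R_d)$, where $v_j(x)=x_j\prod_{i>j}(1-x_i)$. The Jacobian matrix of $v$ is triangular, so $(R_1,\ldots,R_d)$ has density

$$g(x)=f(v(x))\prod_{i=1}^d(1-x_i)^{i-1},$$

which is Lipschitz on $[0,1]^d$. The conditional densities $f_j$ are normalized sections of $g$, whence

$$EJ(f_j)=\int_{[0,1]^d}x_j(1-x_j)\,|\partial_jg(x)|\,dx<\infty.$$

By Theorem 3, $\rho[\mathcal L(\mu_n),\mathcal L(\mu)]$ has exact order $1/n$.

The local estimate of [3, Theorem 4] can be recovered as well. Let $d=1$, and suppose that the restriction of $\mathcal L(V)$ to a Borel set $B$ has a density $f\in BV[0,1]$. Put $p=P(V\in B)$. If $p>0$, Theorem 1 applies under $P(\cdot\mid V\in B)$, with density $f/p$. On $\{V\notin B\}$, use $E(|\overline X_n-V|\mid V)\le1/(2\sqrt n)$. This yields

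$$\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]\le\frac{1-p}{2\sqrt n}+\frac{p+J(f)}{2(n+1)}.$$

## 4. $\mu_n$ versus $a_n$

The uniform prior again serves as the reference.

**Theorem 5.** *Let $V$ have a density $f$ on $I$ such that $|f(x)-f(y)|\le r\|x-y\|^\delta$ for all $x,y\in I$, where $r\ge0$ and $0<\delta\le1$. For every $n\ge1$,*

$$\rho\big[\mathcal L(\mu_n),\mathcal L(a_n)\big]\le E\|\overline X_n-W_n\|\le\frac{d+1}{n+d+1}+\frac r{d!}\Big(\frac{d^2}{(d+1)(d+2)\,n}\Big)^{\frac{1+\delta}2}.$$

*Proof.* The first inequality holds because every $\phi\in L$ is 1-Lipschitz.

Let $q_k(v)$ be the multinomial probability of $\{K=k\}$ given $V=v$. As a function of $v$, it is proportional to a Dirichlet density with mean

$$m_k=\frac{k+\mathbf 1}{n+d+1},\qquad\text{where }\mathbf 1=(1,\ldots,1).$$

Thus $\int_I(v-m_k)\,q_k(v)\,dv=0$. Since $W_n=E(V\mid K)$,

$$\begin{aligned}
E\|W_n-m_K\|&=\sum_k\Big\|\int_I(v-m_k)\,f(v)\,q_k(v)\,dv\Big\|\\
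&=\sum_k\Big\|\int_I(v-m_k)\,\{f(v)-f(m_k)\}\,q_k(v)\,dv\Big\|\\
&\le\frac r{d!}\,E_Q\|V-m_K\|^{1+\delta}\le\frac r{d!}\big(E_Q\|V-m_K\|^2\big)^{\frac{1+\delta}2},
\end{aligned}$$

the last step being Jensen's inequality. Under $Q$, the conditional mean $m_K=E_Q(V\mid K)$ minimizes the mean square error among functions of $K$, and each $V_j$ is beta$(1,d)$. Hence

$$E_Q\|V-m_K\|^2\le E_Q\|V-\overline X_n\|^2=\sum_{j=1}^d\frac{E_Q\{V_j(1-V_j)\}}n=\frac{d^2}{(d+1)(d+2)\,n}.$$

Finally, $\|\mathbf 1-(d+1)x\|\le d+1$ at the vertices of $I$, and so on all of $I$ by convexity. Therefore

$$\|m_K-\overline X_n\|=\frac{\|\mathbf 1-(d+1)\overline X_n\|}{n+d+1}\le\frac{d+1}{n+d+1},$$

and the triangle inequality completes the proof. $\square$

Theorem 5 implies [3, Theorem 6], where the first numerator is $2d\ge d+1$ and the second term is larger by a factor $2\sqrt d$. Comparison with a Dirichlet prior is due to [2] and [3]. Those proofs change measure on the sequence space, center $f(V)$ at its conditional expectation, estimate the resulting second moment and apply the Cauchy–Schwarz inequality. Centering directly at $f(m_k)$, a value which enters the proof of [2, Corollary 5] as an intermediate term, makes these steps unnecessary.

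A lower bound requires no further calculation. The functions $\phi_j$ in (2) are convex, so $E\phi_j(W_n)\le E\phi_j(V)$ by Jensen's inequality. Thus (2) gives

$$\rho\big[\mathcal L(\mu_n),\mathcal L(a_n)\big]\ge\frac an$$

for every prior. In particular, the order $1/n$, shown in [3] to be exact for the uniform prior, is exact for every Lipschitz prior density on $I$.
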